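# The Power of Nesting in History-Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a history-constrained system (HCS), a transition may be guarded by an automaton that reads the actions taken so far and that may have guards of its own. We ask what this nesting is worth when all automata are finite, $\varepsilon$-transitions are allowed, and a guard used in several places is counted once.

We show that complementation costs exactly one level. It takes polynomial time if one level may be added, and at every fixed depth it can require exponentially many states otherwise. Each level is also exponentially more succinct than the previous one.

Finally, nesting can replace non-determinism. Every nested HCS can be converted in polynomial time into one whose guards always leave exactly one way to proceed. This extends to infinite words, from Büchi to parity acceptance. Depth is essential here: for some $n$-state NFAs over five letters, a polynomial-size conversion needs depth $\Omega(n/\log n)$.

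## 1 Introduction

Kuijer, Purser, Sinclair-Banks and Totzke [1] introduced history-constrained systems to model components that communicate over a shared bus. An outer automaton performs actions, and each of its transitions may ask a guard whether the sequence of earlier actions is acceptable. A guard can itself be an HCS. For example, a supervisor may consult controllers, which in turn consult monitors.

For finite automata, nesting can look inconsequential. One level of guards already saves exponentially many states. Yet a system with $s$ states in total has an equivalent DFA with $2^s$ states, however deeply it is nested [1, Section 4]. The comparison with flat automata therefore does not tell the levels apart. We compare the levels with each other, and ask: *what can a small system do with more levels of guards that it cannot do with fewer?*

Two operations make the question concrete. A guard enables a transition by accepting, so a description of forbidden histories must be *complemented* before it can serve as a guard. A system that is to be executed should be *determinised*. Both operations are exponential for NFAs. With nesting, both become polynomial, but they need very different numbers of levels.

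### Contributions

Let $\mathcal N_k$ be the class of systems of nesting depth at most $k$, so that $\mathcal N_0$ is NFA and $\mathcal N_1$ is NFA[NFA]. Throughout, automata may have $\varepsilon$-transitions, and shared guards are counted once.

*Complementation.* A system in $\mathcal N_k$ can be complemented into $\mathcal N_{k+1}$ in polynomial time, uniformly in $k$ (Theorem 1). For every fixed $k$, staying within $\mathcal N_k$ costs an exponential in the worst case (Theorem 2).

*Succinctness.* For every fixed $k$, some systems in $\mathcal N_{k+1}$ of size $O(n)$ need $2^{\Omega(n)}$ states in $\mathcal N_k$ (Theorem 2). By the DFA bound above, this is optimal up to the constant in the exponent.

*Determinisation.* We call a system *guard-deterministic* if its guards resolve every choice. Every nested HCS has a guard-deterministic equivalent that can be computed in polynomial time (Theorem 4). Likewise, every nested Büchi HCS, and in particular every Büchi automaton, can be turned into a guard-deterministic parity HCS in polynomial time (Theorem 5).

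These constructions use polynomially many levels. For $n$-state NFAs, polynomial size requires $\Omega(n/\log n)$ levels in the worst case (Theorem 3). We do not determine the exact number needed.

### Related work

Theorem 1 uses the inductive counting of Immerman and Szelepcsényi [2, 3]. The closest application is by Guillon, Prigioniero and Taheri [4], who count the reachable states of an NFA prefix by prefix. Their machine moves in both directions and annotates its tape in order to re-run the NFA. In our construction, guards do this job without revisiting the input.

Theorem 4 is an analogue, for guards, of the question of Sakoda and Sipser [5] whether two-way motion can cheaply replace non-determinism. For two-way automata, recent preprints give exponential lower bounds on determinisation and complementation over growing alphabets [6]. Our Lemma 4 adapts Sipser's argument for sweeping automata [7]; see also [8].

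Guard-deterministic systems are related to the cascades of Krohn and Rhodes [9]. Maler and Pnueli [10] give exponential bounds for cascade decompositions, and Borelli et al. [11] study a more succinct form of composition. The lower bound of [10] does not apply to our measure: we allow arbitrary small components, add up their sizes, and connect them by circuits.

Our determinisation cuts a product into smooth segments. This idea comes from factorisation forests [12] and their deterministic versions [13], which have also been used for Krohn–Rhodes theorems [14]. Polynomial bounds for related factorisations appear in [15, 16]. Our measure of progress follows Jecker's proof that chains of regular $\mathcal D$-classes of Boolean matrices have quadratic length [17]. What we add is that the factorisation, the product and Büchi acceptance can all be computed online by a polynomial-size system without feedback between its automata.

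## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $B_n$ be the monoid of binary relations on $[n]$, composed from left to right. The image of a set $X$ under a relation $x$ is written $Xx$. Every relation has a positive power $e$ that is *idempotent*, meaning $ee=e$.

### 2.1 Nested HCS

A *nested HCS* $A$ over $\Sigma$ is a finite list $U_1,U_2,\dots$ of NFAs with $\varepsilon$-transitions and disjoint state sets. Each transition of $U_i$ is either unguarded or guarded by some $U_j$ with $j<i$. Parallel transitions with different guards are allowed.

A transition is *enabled after* $w\in\Sigma^*$ if it is unguarded or its guard accepts $w$. In a run, each transition must be enabled after the word read before it. This defines the languages of $U_1,U_2,\dots$ in turn. The last automaton is the *outer* one, and its language is $L(A)$. Automata that it does not use, directly or indirectly, are discarded.

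An automaton without guards has *level* $0$. Otherwise its level is one more than the largest level of its guards. The *depth* of $A$ is the level of its outer automaton.

The *size* of $A$ is $|\Sigma|$ plus the total number of states and transitions in the list. At any fixed depth, giving each transition a private copy of its guard changes the size only polynomially. At unbounded depth, our upper bounds rely on sharing.

### 2.2 Reachable States

For an automaton $U$ in the list, let $S_U(w)$ be the set of states in which some run on $w$ ends. Let $S(w)$ be the union of these sets over all $U$.

Let $D_a(w)$ be the relation formed by the $a$-transitions of $U$ enabled after $w$. Let $E(w)$ be the reflexive and transitive closure of its $\varepsilon$-transitions enabled after $w$. If $q_0$ is the initial state of $U$, then

$$S_U(\varepsilon)=\{q_0\}E(\varepsilon),\qquad S_U(wa)=S_U(w)\,D_a(w)\,E(wa).\tag{1}$$

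### 2.3 Determinism

A system is *guard-deterministic* if the states of each of its automata are divided into *reading* and *testing* states such that:

- reading states have only letter transitions, and after every history exactly one per letter is enabled;
- testing states have only $\varepsilon$-transitions, and after every history exactly one is enabled;
- there are no $\varepsilon$-cycles, and only reading states are accepting.

Each automaton then has, on each word, exactly one run that ends in a reading state.

**Example 1.** Suppose that $K$, $K'$ and their complements can be used as guards. Two testing states can ask whether the history lies in $K$ and in $K'$, and move to a reading state *yes* if both hold and to a reading state *no* otherwise. Every letter leads back to the first testing state. According to which reading state accepts, this automaton recognises $K\cap K'$ or its complement.

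In [1], a system is called deterministic if its outer automaton is a DFA. Guards can then block a run but cannot steer it. They are of no help when every word is a prefix of an accepted word, because they may never block. This is why we use the notion above.

## 3 One More Level Suffices for Complementation

Guards can certify that a state is reachable. An outer automaton that knows *how many* states are reachable can therefore also certify that a state is not.

**Theorem 1.** *Given $A\in\mathcal N_k$, one can construct $A'\in\mathcal N_{k+1}$ with $L(A')=\Sigma^*\setminus L(A)$ in time polynomial in the size of $A$. The polynomial does not depend on $k$.*

*Proof.* Let $Q$ be the set of all states of $A$, with a fixed linear order. Let $T(\varepsilon)$ be the set of initial states. For $w\neq\varepsilon$, let $T(w)$ be the set of states reached by a run on $w$ whose last transition reads a letter.

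*Step 1: Closing under $\varepsilon$-transitions.* Form a list $t_1,\dots,t_\ell$ by writing down the sequence of all $\varepsilon$-transitions of $U_1$ a total of $|Q|$ times, then doing the same for $U_2$, and so on. Put $S_0(w)=T(w)$. If $t_i$ is enabled after $w$ and its source is in $S_{i-1}(w)$, obtain $S_i(w)$ by adding its target. Otherwise put $S_i(w)=S_{i-1}(w)$.

Every simple $\varepsilon$-path is a subsequence of the list. So once the part for $U_j$ has been processed, $S_i(w)$ agrees with $S(w)$ on the states of $U_j$. It follows that $S_\ell(w)=S(w)$. It also follows that a guarded $t_i$ is enabled after $w$ exactly when $S_{i-1}(w)$ contains an accepting state of its guard.

*Step 2: The guards.* For each $q\in Q$ and $0\le i\le\ell$ we build an automaton $G_{q,i}$ for $\{w:q\in S_i(w)\}$. Copy the automaton $U$ that contains $q$, and add states $(p,j)$ for all states $p$ of $U$ and $0\le j\le\ell$. Then add:

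- a new initial state, with $\varepsilon$-transitions to the old initial state $q_0$ and to $(q_0,0)$;
- for each letter transition from $p$ to $p'$, one from $p$ to $(p',0)$ with the same letter and guard;
- unguarded $\varepsilon$-transitions from $(p,j-1)$ to $(p,j)$;
- whenever $t_j$ leads from $p$ to $p'$ in $U$, an $\varepsilon$-transition from $(p,j-1)$ to $(p',j)$ with the guard of $t_j$.

By induction on $j$, the state $(p,j)$ is reachable on $w$ if and only if $p\in S_j(w)$. Make $(q,i)$ the only accepting state. The level of $G_{q,i}$ is at most $k$.

*Step 3: The outer automaton.* We describe it as a non-deterministic program with a constant number of variables, each of polynomial range. Its states are the program's configurations. All its steps are $\varepsilon$-transitions, except where it reads a letter.

Suppose the history is $w$ and the program holds $c=|S_i(w)|$. It can decide whether $q\in S_i(w)$ as follows. It guesses $c$ states $p$ in strictly increasing order, passes the guard $G_{p,i}$ for each, and records whether $q$ occurred. Exactly one sequence of guesses passes all these guards, and that sequence gives the correct answer.

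The main loop is entered with $c=|T(w)|$, which is a known constant for $w=\varepsilon$. For $i=1,\dots,\ell$, the program uses membership tests for $S_{i-1}(w)$ to decide whether $t_i$ adds a new state, and increments $c$ if it does. Now $c=|S(w)|$, and the program chooses one of two options.

- It checks that $S(w)$ contains no accepting state of the outer automaton of $A$. It then enters its only accepting state, which has no outgoing transitions.
- It guesses a letter $a$ and counts the states that have an enabled incoming $a$-transition from $S(w)$. This needs only membership tests for $S(w)$, and yields $|T(wa)|$. It stores this number in $c$, reads $a$, and re-enters the loop.

Every test can be completed, and every completed test is correct. Hence the program accepts exactly the words outside $L(A)$. ∎

## 4 Every Level Matters

All our lower bounds use one family of systems $A_{k,n}\in\mathcal N_k$, defined in Section 4.1 for $n\geq2$. The system $A_{k,n}$ has $(k+1)(n+1)$ states, its alphabet depends only on $k$, and its size is $O(n)$ for fixed $k$. In particular, $A_{0,n}$ is an NFA over five letters.

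**Theorem 2.** *Let $k\ge0$ and $n\ge k+2$. A system in $\mathcal N_k$ has at least $2^{(n-k-1)/2}/\sqrt n$ states in total if it recognises either*

1. *the complement of $L(A_{k,n})$, or*
2. *the language $L(A_{k+1,n})$.*

**Theorem 3.** *Let $k\geq 0$ and $n\geq2$. Every guard-deterministic system of depth at most $k$ that is equivalent to $A_{0,n}$ has at least $2^{m/2}$ states in total, where $m=\lfloor (n-1)/(k+1)\rfloor-1$. In particular, polynomial size requires depth $\Omega(n/\log n)$.*

The plan is to encode a slightly smaller instance of the same language by words that the lowest level of a small system cannot tell apart. That level is then useless and can be removed, and we repeat.

### 4.1 Register Programs

Take Boolean registers $r_{j,i}$ for $0\le j\le k$ and $i\in[n]$, all initially $0$. We call $j$ the *tier* of $r_{j,i}$. Let $\Gamma_{k,n}$ be the alphabet consisting of the instructions

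- $r:=0$ and $r:=1$;
- $r:=r\lor r'$, where $r'$ is another register in the same tier as $r$;
- $r:=r\land r'$, where $r'$ is in a lower tier than $r$.

Let $P_{k,n}\subseteq\Gamma_{k,n}^*$ be the set of programs that end with $r_{k,1}=1$.

The system $A_{k,n}$ uses a smaller alphabet. For each tier $j$ it has five letters. One rotates the contents of the tier cyclically, one swaps the first two, and the others are $r_{j,1}:=0$, $r_{j,1}:=1$ and $r_{j,1}:=r_{j,1}\lor r_{j,2}$. For each $j'<j$ it also has the letter $r_{j,1}:=r_{j,1}\land r_{j',1}$.

There is one automaton for each tier $j$. Its states are the registers of that tier and an initial state that loops on all letters. Its accepting state is $r_{j,1}$. Rotating or swapping tier $j$ permutes the register states accordingly. On every other letter all states loop, with these changes:

- $r_{j,1}:=0$ has no loop at $r_{j,1}$;
- $r_{j,1}:=1$ also leads from the initial state to $r_{j,1}$;
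- $r_{j,1}:=r_{j,1}\lor r_{j,2}$ also leads from $r_{j,2}$ to $r_{j,1}$;
- on $r_{j,1}:=r_{j,1}\land r_{j',1}$, the loop at $r_{j,1}$ is guarded by the automaton of tier $j'$.

By induction on the input, a register is reachable exactly when it holds $1$.

Rotation and swap generate all permutations of a tier. Any instruction can thus be performed by moving its operands into position, applying one letter, and moving them back. Hence there is a morphism $\psi$ with

$$P_{k,n}=\psi^{-1}(L(A_{k,n})).\tag{2}$$

### 4.2 Removing a Level

We prove the lower bounds for a more permissive model. A *machine* with $\ell$ layers and width $s$ assigns to each word $w$ sets $X_0(w),\dots,X_{\ell-1}(w)\subseteq[s]$ such that

$$X_j(wa)=X_j(w)\,\mu_j\bigl(a,X_0(w),\dots,X_{j-1}(w)\bigr).$$

The initial sets are arbitrary, and each $\mu_j$ is an arbitrary map into $B_s$. The map $\mu_0$ depends only on the letter, and we extend it to a morphism on words. We say that the machine

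- is *functional* if all values of all $\mu_j$ are total functions;
- *decides* $L$ if the tuple of sets $X_j(w)$ determines whether $w\in L$;
- *accepts* $L$ if $L=\{w:X_{\ell-1}(w)\cap F\ne\emptyset\}$ for some $F\subseteq[s]$.

A machine with no layers decides only the empty and the universal language.

**Lemma 1.**

1. *If $A\in\mathcal N_k$ has $s$ states, then a machine with $k+1$ layers and width $s$ accepts $L(A)$. It can be chosen functional if $A$ is guard-deterministic.*
2. *Suppose a machine decides (or accepts) $L$. For any word $u$ and morphism $\varphi$, the sets $X_j(u\varphi(v))$ form a machine that decides (or accepts) $\{v:u\varphi(v)\in L\}$. It is functional if the original is.*

*Proof.* For the first part, let $X_j(w)$ be the part of $S(w)$ in automata of level $j$. The relations in (1) depend only on $a$ and on the lower layers after $w$ and after $wa$. By induction on $j$, the latter are determined by $a$ and the lower layers after $w$. In the guard-deterministic case keep only the reading states, on which $D_a(w)E(wa)$ induces a total function. Use the identity on unused states and on arguments that never occur. If the depth is less than $k$, add dummy layers at the bottom.

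For the second part, the relation applied to layer $j$ while reading $\varphi(c)$ is a product of values of $\mu_j$. It is determined by $c$ and by the lower layers at the start of $\varphi(c)$. ∎

Fix a machine over $\Gamma_{k,n}$, a set $W$ of registers, and $g\in W$. A *switch for $g$ on $W$* is a pair of programs $\mathit{keep}$ and $\mathit{clear}$ with $\mu_0(\mathit{keep})=\mu_0(\mathit{clear})$ such that, from any register contents:

- $\mathit{keep}$ leaves $W$ unchanged;
- $\mathit{clear}$ sets $g$ to $0$ and leaves $W\setminus\{g\}$ unchanged.

**Lemma 2.** *Let $0\le b\le k$, $1\le n'<n$ and $W=\{r_{j,i}:j\ge b,\ i\le n'+1\}$. Suppose a machine over $\Gamma_{k,n}$ with $\ell\geq1$ layers has a switch on $W$ for every $g\in W$.*

1. *If it decides $P_{k,n}$, then a machine with $\ell-1$ layers decides $P_{k-b,n'}$.*
2. *If $\ell\ge2$ and it accepts the complement of $P_{k,n}$, then a machine with $\ell-1$ layers accepts the complement of $P_{k-b,n'}$.*

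*The new machine has the same width, and is functional if the original is.*

*Proof.* Let $V=\{r_{j,i}\in W:i\le n'\}$. Identify $\Gamma_{k-b,n'}$ with the instructions that mention only registers in $V$. Let $c$ be such an instruction, assigning to $r=r_{j,i}$, and put $g=r_{j,n'+1}$. Consider the following program, where $\square$ stands for one half of the switch for $g$.

| Instruction $c$ | Program | Performs $c$ when $\square$ is |
|---|---|---|
| $r:=1$ | $g:=1;\ \square;\ r:=r\lor g$ | $\mathit{keep}$ |
| $r:=r\lor r'$ | $g:=0;\ g:=g\lor r';\ \square;\ r:=r\lor g$ | $\mathit{keep}$ |
| $r:=0$ or $r:=r\land r'$ | $g:=0;\ g:=g\lor r;\ c;\ \square;\ r:=r\lor g$ | $\mathit{clear}$ |

With the other half of the switch, the program leaves $V$ unchanged. We obtain programs $\mathit{on}_c$ and $\mathit{off}_c$ with the same image under $\mu_0$, which act on $V$ as $c$ and as the identity, respectively.

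Let $o$ be the concatenation of all the $\mathit{off}_c$ in some order. Obtain $o_c$ from $o$ by replacing $\mathit{off}_c$ with $\mathit{on}_c$. Then $\mu_0(o_c)=\mu_0(o)$ for all $c$. Choose $p\ge1$ such that $\mu_0(o)^p$ is idempotent, and put $u=o^p$ and $\varphi(c)=o_c\,o^{p-1}$.

The program $u\varphi(v)$ acts on $V$ as $v$ does. So $u\varphi(v)\in P_{k,n}$ if and only if $v\in P_{k-b,n'}$. Moreover, $X_0(u\varphi(v))=X_0(u)$ for every $v$. Layer $0$ of the machine from Lemma 1(2) is therefore constant and can be deleted. ∎

### 4.3 Non-deterministic Systems

Here switches exist because there are more Boolean functions than small relations.

**Lemma 3.** *Let $k\ge1$ and $n\ge m+1$, and let $W$ consist of all registers in tiers $1,\dots,k$. If $s^2<\binom m{\lfloor m/2\rfloor}$, then every machine of width $s$ over $\Gamma_{k,n}$ has a switch on $W$ for every $g\in W$.*

*Proof.* Choose distinct registers $x_1,\dots,x_m,t$ in tier $0$. For $J\subseteq[m]$, let $\mathit{load}_J$ set $x_i$ to $1$ for $i\in J$ and to $0$ otherwise.

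Let $\mathcal F$ be a family of $\lfloor m/2\rfloor$-element subsets of $[m]$. The program $\mathit{test}_{\mathcal F}$ does the following for each $I\in\mathcal F$: it computes $\bigvee_{i\notin I}x_i$ in $t$, and then performs $g:=g\land t$. For $|J|=\lfloor m/2\rfloor$, the program $\mathit{load}_J\,\mathit{test}_{\mathcal F}$ clears $g$ if $J\in\mathcal F$ and keeps it otherwise. It changes nothing else in $W$.

There are more than $2^{s^2}=|B_s|$ families. Thus $\mu_0(\mathit{test}_{\mathcal F})=\mu_0(\mathit{test}_{\mathcal F'})$ for some $\mathcal F\ne\mathcal F'$. Take $J$ in exactly one of them. Prefixing both tests with $\mathit{load}_J$ gives a switch. ∎

*Proof of Theorem 2.* Put $m=n-k-1\geq1$, and suppose the system has $s$ states with $s^2<\binom m{\lfloor m/2\rfloor}$. We derive a contradiction. This suffices because $\binom m{\lfloor m/2\rfloor}\ge 2^m/(m+1)\ge 2^m/n$.

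Lemmas 2 and 3, with $b=1$, remove one layer, one tier, and one register from each remaining tier. They apply as long as there are at least two tiers of at least $m+1$ registers.

In case 1, Lemma 1 and (2) give a machine with $k+1$ layers that accepts the complement of $P_{k,n}$. After $k$ removals, a machine with one layer accepts the complement of $P_{0,m+1}$. Such a machine is an $s$-state NFA with a set of initial states.

Name the registers other than $r_{0,1}$ as $x_1,\dots,x_m$. Let $v_J$ perform $r_{0,1}:=r_{0,1}\lor x_i$ for all $i\notin J$. The NFA accepts $\mathit{load}_I\,v_J$ exactly when $I\subseteq J$. For each $I$, fix an accepting run on $\mathit{load}_I\,v_I$ and take its state after $\mathit{load}_I$. If $I$ and $J$ give the same state, then $I\subseteq J$ and $J\subseteq I$. So $s\ge2^m$, a contradiction.

In case 2, a machine with $k+1$ layers decides $P_{k+1,n}$. After $k+1$ removals, a machine with no layers decides $P_{0,m}$. But this language is neither empty nor universal. ∎

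### 4.4 Guard-deterministic Systems

Against functional machines, switches can be built within a single tier.

**Lemma 4.** *Let $n>m\geq1$ and $W=\{r_{0,i}:i\le n-m\}$. If $s^2<2^m$, then every functional machine of width $s$ over $\Gamma_{0,n}$ has a switch on $W$ for every $g\in W$.*

*Proof.* Let $x_1,\dots,x_m$ be the registers outside $W$. For $I\subseteq[m]$, let $\mathit{out}_I$ clear all $x_i$ and then copy $g$ into those with $i\in I$. For $J\subseteq[m]$, let $\mathit{in}_J$ set $g$ to $\bigvee_{i\notin J}x_i$.

The block $\mathit{out}_I\,\mathit{in}_J$ clears $g$ if $I\subseteq J$ and keeps it otherwise. It changes nothing else in $W$. Call a program *harmless* if it is a concatenation of blocks with $I\not\subseteq J$.

Let programs act on $[s]$ through $\mu_0$. Choose a harmless program $e$ whose image $R$ has the least possible size. By passing to a power, assume that $\mu_0(e)$ is idempotent. For any block $y$, the program $ye$ maps $R$ into $R$. If $y$ is harmless, this map is injective, since otherwise $eye$ would have a smaller image.

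Suppose that $ye$ is injective on $R$ for some $y=\mathit{out}_I\,\mathit{in}_I$. Then it permutes $R$, so $\mu_0(e(ye)^p)=\mu_0(e)$ for some $p\ge1$. The programs $e$ and $e(ye)^p$ form a switch.

Otherwise, for every $I$ there are two distinct points of $R$ that are merged by $\mathit{out}_I\,\mathit{in}_I\,e$. Record the pair of their images under $\mathit{out}_I$. As $s^2<2^m$, two different sets record the same pair. Name them $I$ and $J$ so that $I\not\subseteq J$. Then $\mathit{out}_I\,\mathit{in}_J\,e$ merges the two points chosen for $I$. This is impossible, because $\mathit{out}_I\,\mathit{in}_J$ is harmless. ∎

*Proof of Theorem 3.* The bound is trivial for $m\le0$. Otherwise, suppose the system has $s$ states with $s^2<2^m$. By Lemma 1 and (2), a functional machine with $k+1$ layers and width $s$ decides $P_{0,n}$.

Lemmas 2 and 4, with $b=0$, remove one layer at the cost of $m+1$ registers. After $k+1$ removals, a machine with no layers decides $P_{0,n'}$, where $n'=n-(k+1)(m+1)\ge1$. This language is neither empty nor universal, a contradiction. ∎

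## 5 Nested HCS are Determinisable in Polynomial Time

**Theorem 4.** *Given a nested HCS, one can construct an equivalent guard-deterministic nested HCS in polynomial time.*

The subset construction needs only one bit per state, but these bits depend on each other cyclically, and guards cannot. We must instead multiply the relations in (1) without feedback.

### 5.1 Networks

A *network* is a sequence of *cells*. A cell has a finite set of states, an initial state, and a Boolean circuit. The circuit computes the cell's next state from the letter being read, its own state, and the states of *earlier* cells. Circuits may share gates. The size of a network is its total number of states and gates.

**Lemma 5.** *Given a network and a circuit $C$ on the states of its cells, one can construct in polynomial time a guard-deterministic nested HCS that accepts exactly the words after which $C$ is true.*

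*Proof Idea (full proof in Appendix A).* Each gate becomes a copy of Example 1. Each cell becomes an automaton whose transitions are guarded by gates.

A *stream* is a circuit that, given the current states and the next letter, either emits a relation in $B_n$ or emits nothing. For a stream $\alpha$, let $[\alpha](w)$ be the product of the relations emitted while reading $w$. Our task is to compute this product.

### 5.2 Row Spaces

The *rows* of $x\in B_n$ are the sets $\{i\}x$. Its *row space* is $\mathrm{Row}(x)=\{Xx:X\subseteq[n]\}$, and we put $\rho(x)=|\mathrm{Row}(x)|$. Since $\mathrm{Row}(ux)\subseteq\mathrm{Row}(x)$ and $\mathrm{Row}(xv)=\mathrm{Row}(x)v$, we have

$$\rho(uxv)\le\rho(x).\tag{3}$$

A member of $\mathrm{Row}(x)$ is *irreducible* if it is non-empty and is not a union of strictly smaller members. Write $\mathrm{Irr}(x)$ for the set of irreducibles. Every member is a union of irreducibles. The irreducibles are exactly the rows that differ from the union of the rows strictly contained in them, so they can be found in polynomial time.

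A pair $(x,x')$ is *smooth* if $X\mapsto Xx'$ maps $\mathrm{Irr}(x)$ bijectively onto $\mathrm{Irr}(x')$. This too can be tested in polynomial time. We have

$$\rho(x)=\rho(xx')=\rho(x')\quad\Longrightarrow\quad(x,x')\text{ is smooth}.\tag{4}$$

Indeed, $X\mapsto Xx'$ maps $\mathrm{Row}(x)$ onto $\mathrm{Row}(xx')\subseteq\mathrm{Row}(x')$. Under the hypothesis it is a union-preserving bijection onto $\mathrm{Row}(x')$, and so it matches up the irreducibles.

Let $e$ be idempotent. A point $i$ is *reflexive* if $(i,i)\in e$. On the reflexive points $e$ is a preorder; let $\mathrm{Pos}(e)$ be the partial order of its equivalence classes. Define $h(e)$ as the number of classes plus the number of unordered pairs of incomparable classes. Then $0\le h(e)\le H$, where $H=n(n+1)/2$. The next lemma is a variant of Jecker's argument [17, Section 4].

**Lemma 6.** *Let $e,f\in B_n$ be idempotent.*

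1. *The irreducibles of $e$ are the rows of its reflexive points.*
2. *If $f\in B_n\,e\,B_n$ and $h(f)\ge h(e)$, then $\rho(f)=\rho(e)$.*

*Proof Idea (full proof in Appendix A).* The row space of $e$ is isomorphic to the lattice of upward-closed subsets of $\mathrm{Pos}(e)$. A factorisation of $f$ through $e$ gives an injection from $\mathrm{Pos}(f)$ to $\mathrm{Pos}(e)$ that preserves incomparability. The assumption on $h$ forces it to be an isomorphism.

Let $I_d$ be the set of all products $uev$ in which $e$ is idempotent and $h(e)\le d$. Then $I_H=B_n$, since the identity is idempotent, and $I_{-1}=\emptyset$.

### 5.3 Multiplying without Feedback

We use two operations on a stream $\alpha$ whose emissions are $x_1,x_2,\dots$

- *Pairing* emits $x_{2i-1}x_{2i}$ when $\alpha$ emits $x_{2i}$.
- *Cutting* divides the sequence into *segments*, starting a new one at $x_{i+1}$ whenever $(x_i,x_{i+1})$ is not smooth. It emits the product of a segment when $\alpha$ emits the first relation of the next one.

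In both cases, the new stream $\beta$ satisfies $[\alpha](w)=[\beta](w)\,z$. Here the *remainder* $z$ is the product of the emissions of $\alpha$ that $\beta$ has not yet used.

**Lemma 7.** *Both operations can be implemented by appending cells and gates of total size polynomial in $n$, so that a circuit computes the remainder from the current states.*

*Proof.* A relation supplied by earlier cells can be stored in $n^2$ two-state cells, each of which either keeps its bit or overwrites it. For pairing, store the parity of the number of emissions and the last relation emitted.

For cutting, append in this order:

- a bit recording whether $\alpha$ has emitted anything;
- the last relation emitted, $\mathit{last}$;
- the first relation of the current segment, $\mathit{first}$;
- cells $\pi_1,\dots,\pi_n$, each with state set $[n]$.

Suppose $\alpha$ emits $x$. Whether a new segment starts depends only on the bit, $\mathit{last}$ and $x$. If it does, set $\mathit{first}=x$ and $\pi_i=i$ for all $i$. If it does not, move each $\pi_i$ to the least $j$ with $\{j\}x=\{\pi_i\}\,\mathit{last}\,x$, leaving it unchanged if there is none. In both cases set $\mathit{last}=x$. Every cell depends only on itself and on earlier cells.

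Let $z$ be the product of the current segment. For every $i$ with $\{i\}\mathit{first}\in\mathrm{Irr}(\mathit{first})$, we have the invariant

$$\{i\}z=\{\pi_i\}\mathit{last}\in\mathrm{Irr}(\mathit{last}).$$

It holds at the start of a segment. It is preserved within a segment, because smoothness sends irreducibles to irreducibles, and irreducibles are rows.

Each row $\{p\}\mathit{first}$ is the union of the irreducible rows $\{i\}\mathit{first}$ that it contains. Since $z$ begins with the factor $\mathit{first}$, the row $\{p\}z$ is the union of the corresponding sets $\{\pi_i\}\mathit{last}$. Thus a polynomial-size circuit computes $z$. This gives both the remainder and the relation to be emitted when the segment ends. Before the first emission, the remainder is the identity. ∎

A *round* consists of one cutting followed by $n^2+1$ pairings.

**Lemma 8.** *If a stream emits only relations in $I_d$, where $d\ge0$, then the stream obtained from it by one round emits only relations in $I_{d-1}$.*

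*Proof.* An emission of the new stream has the form $z=y_1\cdots y_{2M}$, where $M=2^{n^2}$ and the $y_i$ are the products of consecutive segments. Among the $M+1$ prefixes $y_1\cdots y_{2i}$ with $0\le i\le M$, two are equal, say for $i<j$. Let $f$ be an idempotent power of $y_{2i+1}\cdots y_{2j}$. The common prefix is unchanged by multiplication with $f$ on the right, so $z\in B_n\,f\,B_n$. It remains to show that $h(f)<d$.

Let $x$ be the last relation of segment $2i+1$, and $x'$ the first relation of segment $2i+2$. Then $(x,x')$ is not smooth, and $f\in B_n\,xx'\,B_n$.

Suppose that $h(f)\ge d$. Since $x\in I_d$, we have $x\in B_n\,e\,B_n$ for an idempotent $e$ with $h(e)\le d\le h(f)$. Lemma 6 and (3) give

$$\rho(e)=\rho(f)\le\rho(xx')\le\rho(x)\le\rho(e).$$

So $\rho(xx')=\rho(x)$. The same argument for $x'$ gives $\rho(xx')=\rho(x')$. This contradicts (4). ∎

Starting from any stream $\alpha_0$, perform $H+1$ rounds to obtain streams $\alpha_1,\dots,\alpha_{H+1}$. By Lemma 8, the last one emits only relations in $I_{-1}=\emptyset$, so it never emits. Each $[\alpha_i](w)$ is therefore a product of remainders. We have proved the following.

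**Corollary 1.** *A network with a stream $\alpha_0$ can be extended, in time polynomial in $n$, by the streams $\alpha_1,\dots,\alpha_{H+1}$ and by circuits that compute every $[\alpha_i](w)$ from the states after $w$.*

*Proof of Theorem 4.* We process the automata of the system in order. For each automaton $U$ we construct a stream that emits $D_a(w)E(wa)$ when $a$ is read after $w$, and a circuit that computes $S_U(w)$.

Suppose this has been done for all guards $G$ of $U$. We then have circuits for $S_G(w)$ and, by (1), for $S_G(wa)$. These determine which transitions of $U$ are enabled after $w$ and after $wa$. Polynomially many further gates compute $D_a(w)E(wa)$, which defines the stream $\alpha_0$ for $U$.

The constant $S_U(\varepsilon)$ can be computed in polynomial time, and $S_U(w)=S_U(\varepsilon)\,[\alpha_0](w)$. Corollary 1 thus gives the circuit for $S_U(w)$.

Earlier gates are reused rather than copied. Each automaton therefore adds a number of states and gates that is polynomial in the size of the input system. Finally, apply Lemma 5 to the circuit that tests whether an accepting state of the outer automaton is reachable. ∎

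### 5.4 Infinite Words

In a *Büchi HCS*, some letter transitions of the outer automaton are marked. An infinite word is accepted if some run on it takes marked transitions infinitely often. In a *parity HCS*, the letter transitions of the outer automaton carry priorities, and a run accepts if the largest priority seen infinitely often is even. In both cases the guards are nested HCS on finite histories.

**Theorem 5.** *Given a nested Büchi HCS, one can construct an equivalent guard-deterministic nested parity HCS in polynomial time. Its outer automaton has a single state.*

*Proof.* Let $U$ be the outer automaton, with state set $Q$. Process its guards as in Theorem 4.

*Step 1: Recording marks.* To a factor of the input, in its actual position, associate a relation on $Q\times\{0,1\}$. It relates $(p,0)$ to $(q,0)$, and $(p,1)$ to $(q,1)$, if $U$ can go from $p$ to $q$ over that factor. It relates $(p,0)$ to $(q,1)$ if $U$ can do so using a marked transition. It contains no other pairs.

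Concatenating adjacent factors multiplies their relations. All these relations commute with

$$N=\{((q,0),(q,1)):q\in Q\}.$$

Let $\alpha_0$ emit the relation of each letter, computed as in Theorem 4, and apply Corollary 1. Each stream $\alpha_i$ emits the relations of consecutive non-empty factors of the input, starting at its beginning.

*Step 2: Priorities.* Consider an emission $x$ of $\alpha_i$. Let $Y$ be the image of $S_U(\varepsilon)\times\{0,1\}$ under the product of all emissions of $\alpha_i$ up to and including $x$. Then $Y=R\times\{0,1\}$, where $R$ is the set of states reachable at the end of the factor of $x$. Call the emission *good* if

$$\emptyset\ne XN\subseteq X\subseteq Y\qquad\text{for some }X\in\mathrm{Irr}(x).\tag{5}$$

A polynomial-size circuit tests this.

At each step, let $i$ be the largest index such that $\alpha_i$ emits. Give the step priority $2i+2$ if this emission is good, and $2i+1$ otherwise. The new outer automaton has one state, with a loop for each letter and priority. Lemma 5 provides guards that enable exactly the correct loop.

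*Step 3: Goodness stabilises.* Fix an infinite word. Let $i$ be the largest index such that $\alpha_i$ emits infinitely often; note that $i\le H$. Write $x_1,x_2,\dots$ for its emissions and $Y_1,Y_2,\dots$ for the associated sets. Only finitely many pairs $(x_j,x_{j+1})$ fail to be smooth, since otherwise $\alpha_{i+1}$ would emit infinitely often.

Suppose $(x_j,x_{j+1})$ is smooth and $X$ witnesses (5) for $x_j$. Then $X'=Xx_{j+1}$ is irreducible, and

$$X'N=(XN)x_{j+1}\subseteq X'\subseteq Y_{j+1}.$$

As $N$ commutes with $x_j$, the non-empty set $XN$ lies in $\mathrm{Row}(x_j)$. It therefore contains an irreducible, whose image under $x_{j+1}$ is non-empty. So $X'N\neq\emptyset$, and $x_{j+1}$ is good too.

Hence the emissions of $\alpha_i$ are eventually all good or eventually all not good. The parity condition holds exactly in the first case.

*Step 4: Goodness means acceptance.* We use Büchi's Ramsey argument [18]. Colour each pair $j<j'$ by $x_{j+1}\cdots x_{j'}$. There are indices $j_0<j_1<\cdots$ all of whose pairs have the same colour $e$, which is then idempotent. Take $j_0$ so large that, from there on, all consecutive pairs are smooth and goodness is constant.

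By smoothness, $\mathrm{Row}(e)=\mathrm{Row}(x_{j_1})$, and so $\mathrm{Irr}(e)=\mathrm{Irr}(x_{j_1})$. The sets $Y_{j_1},Y_{j_2},\dots$ all equal $Y_{j_0}e$. Write this set as $Y=R\times\{0,1\}$.

The Büchi system accepts the word if and only if

$$((q,0),(q,1))\in e\qquad\text{for some }q\in R.\tag{6}$$

Indeed, given such a $q$, a run can reach $q$ and return to it through a marked transition in every later block. Conversely, an accepting run is in the same state $q$ at infinitely many block boundaries, and takes a marked transition between two of them.

It remains to compare (5), for $x_{j_1}$, with (6). Suppose $X$ satisfies (5). By Lemma 6, $X$ is the row in $e$ of a reflexive point. As $XN\ne\emptyset$, that point has the form $(q,0)$. Now $(q,0)\in X\subseteq Y$ gives $q\in R$, and $XN\subseteq X$ gives $(q,1)\in X$. This is (6).

Conversely, let $q$ satisfy (6). Then $(q,0)$ is reflexive, so its row $X$ is irreducible, and $X\subseteq Ye=Y$. The set $XN$ is the row of $(q,1)$. It contains $(q,1)$, and it is contained in $X$ because $e$ is transitive. So (5) holds. ∎

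## A Missing Proofs from Section 5

### A.1 From Networks to HCS

*Proof of Lemma 5.* We build a list of guard-deterministic automata. Call a language *available* if it and its complement are both recognised by automata in the list.

Two one-state automata make $\Sigma^*$ available. By Example 1, two more automata of size $O(|\Sigma|)$ make the intersection of two available languages available. Hence the output of any Boolean circuit over available languages can be made available, at cost $O(|\Sigma|)$ per gate.

Process the cells in order. Suppose that, for every earlier cell and each of its states, the set of words leading to that state is available. Let $p,q$ be states of the next cell and let $a$ be a letter. Fixing the inputs $p$ and $a$ of the cell's circuit gives a circuit, over available languages, for the histories after which the cell would move from $p$ to $q$ on $a$. Make this language available, and use it to guard a transition $p\xrightarrow{a}q$.

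After every history, exactly one $a$-transition from $p$ is enabled, and the resulting automaton follows the cell. For each state $q$, take two copies of this automaton, one accepting in $q$ and one accepting elsewhere. The set of words leading to $q$ is now available.

Finally, make the output of $C$ available and take its automaton as the outer one. We used polynomially many copies of the given circuits, so the construction takes polynomial time. ∎

### A.2 Idempotent Relations

*Proof of Lemma 6.* We first show that

$$(p,q)\in e\quad\Longrightarrow\quad(p,r),(r,q)\in e\ \text{ for some reflexive }r.\tag{7}$$

Since $e=e^{n+2}$, there is an $e$-path from $p$ to $q$ with $n+1$ intermediate points. One of them repeats, and by transitivity it serves as $r$.

Let $R$ be the set of reflexive points. Call $Z\subseteq R$ upward closed if $Ze\cap R\subseteq Z$. As $e$ is idempotent, $\mathrm{Row}(e)$ consists of the sets $X$ with $Xe=X$. For such an $X$, the set $X\cap R$ is upward closed, and $X=(X\cap R)e$ by (7). Conversely, $Ze\cap R=Z$ for every upward-closed $Z$.

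So $X\mapsto X\cap R$ is a union-preserving bijection from $\mathrm{Row}(e)$ to the upward-closed sets. The irreducible upward-closed sets are those generated by a single point, which proves part 1. We also see that $\rho(e)$ depends only on the isomorphism type of $\mathrm{Pos}(e)$.

For part 2, let $f=uev$. For each class $C$ of $\mathrm{Pos}(f)$, choose $p_C\in C$. Since $(p_C,p_C)\in uev$, (7) gives a point $r_C$, reflexive for $e$, with $(p_C,r_C)\in ue$ and $(r_C,p_C)\in ev$. Let $\iota(C)$ be the class of $r_C$ in $\mathrm{Pos}(e)$. If $(r_C,r_{C'})\in e$, then $(p_C,p_{C'})\in ue\,e\,ev=f$. That is,

$$\iota(C)\le\iota(C')\quad\Longrightarrow\quad C\le C'.\tag{8}$$

Hence $\iota$ is injective and maps incomparable pairs to incomparable pairs.

Because $h(f)\ge h(e)$, the map $\iota$ must be surjective both on classes and on incomparable pairs. If $C<C'$, then $\iota(C)$ and $\iota(C')$ are therefore comparable, and (8) forces $\iota(C)<\iota(C')$. So $\iota$ is an isomorphism, and $\rho(f)=\rho(e)$. ∎
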